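# Limits of the Maximum Utility Split Method for Group Preference Elicitation with a Common Questionnaire

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum utility split (MUS) method of Chen, Liu and Xu elicits the utility function of one decision maker, and its authors ask whether it extends to a heterogeneous group. We answer this question when all $n$ members respond individually, and without error, to one adaptive questionnaire. Their utility functions are normalized, increasing, concave and Lipschitz with a fixed modulus $L>1$. Every member's ambiguity set must be reduced to a small diameter $\varepsilon$ in the supremum norm. With the standard gambles used by MUS, the optimal expected number of queries is

$$\Theta\big(\min\{n\varepsilon^{-1/2},\ n^{1/2}\varepsilon^{-1},\ \varepsilon^{-2}\}\big).$$

Thus, for $n\le1/\varepsilon$, no such scheme gains more than a constant factor over treating the members one after another. Alternating MUS queries with random gambles attains the bound for every $n$. The obstacle is the form of the query. Up to powers of $\log(1/\varepsilon)$, the optimum is $\min\{(n/\varepsilon)^{1/2},\varepsilon^{-1}\}$ if the two outcomes of the gamble may vary, and $\min\{\varepsilon^{-1/2}+n,\varepsilon^{-1}\}$ for arbitrary pairs of lotteries. The three formats are equally efficient in order for one person and polynomially separated for groups.

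**Keywords:** Preference elicitation, Maximum utility split, Heterogeneous preferences, Design of lotteries, Query complexity

## 1 Introduction

Under expected utility theory, each choice of a decision maker (DM) between two lotteries places one linear inequality on the DM's utility function. Armbruster and Delage [1] collect the functions satisfying these inequalities into an ambiguity set and base decisions on its worst element. They generate queries by random utility split (RUS) and random relative utility split (RRUS). RUS compares a sure outcome with a gamble on the worst and best outcomes, a query known as a standard gamble. RRUS also varies the outcomes of the gamble.

Chen, Liu and Xu [5] keep the standard gamble but place it where the ambiguity set is widest. They prove that this maximum utility split (MUS) scheme reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log(1/\varepsilon))$ queries for a fixed Lipschitz modulus. Their paper closes by asking whether MUS can be extended to a group of DMs with heterogeneous preferences.

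The question is posed there without a model. We study the case of a panel or committee that works through one questionnaire: everybody answers each query, and the next query may depend on all previous answers. Applying [5] to the members in turn takes $O(n\varepsilon^{-1}\log(1/\varepsilon))$ queries. A query designed for one member may also be informative about others, and the issue is how much of this sharing can be guaranteed.

The closest quantitative results that we know concern one unknown function. The order $\varepsilon^{-1/2}$ is classical for the metric entropy of univariate convex Lipschitz functions [3] and for their sandwich approximation [4]. Simchowitz et al. [12] compare adaptive and passive sampling of a convex function from noisy values. Wei, Liu and Xu [13] prove convergence of a coordinate-wise polyhedral method for one DM. For groups, Choo, Goldberg and Teh [6] use queries to individual agents to find a unanimously acceptable lottery, and Ding et al. [8] select questions and respondents by information gain. We are not aware of earlier bounds for the common questionnaire studied here.

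This paper makes three contributions, all for error-free responses and a fixed Lipschitz modulus $L>1$.

- **Lower bounds.** For each of three query formats, we construct groups whose members can share few informative queries (Theorem 2). The bounds hold even for a modeler who knows the true utilities and only has to certify them.

- **An optimal extension of MUS.** MUS queries interleaved with uniformly random gambles match the lower bound for standard gambles up to a constant, at every group size (Theorem 3).

- **Gains from richer queries.** We match the other two lower bounds up to logarithmic factors (Theorems 4 and 6). In particular, with general lotteries, $\varepsilon^{-1/2}$ DMs can be elicited at the cost of one, up to such factors.

Section 2 gives the model and the main theorem. Section 3 proves the lower bounds, Section 4 analyses the group version of MUS, Section 5 treats richer queries, and Section 6 concludes.

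## 2 Adaptive questionnaires for a group

### 2.1 Specification of the utility functions and the queries

Fix $L>1$. As in [5], let $\mathcal U_{cv}$ be the set of nondecreasing, concave, $L$-Lipschitz functions on $[0,1]$ with $u(0)=0$ and $u(1)=1$. A *query* is a pair $(W,Y)$ of finitely supported lotteries on $[0,1]$. We identify it with the linear functional

$$F(u):=\mathbb E[u(Y)]-\mathbb E[u(W)].$$

**Assumption 1.** The group has a fixed unknown profile $(u_1^*,\dots,u_n^*)\in\mathcal U_{cv}^n$. For each query $F_k$, the modeler observes every member's answer: $Z_k^i=1$ if $F_k(u_i^*)\ge0$, and $Z_k^i=-1$ otherwise.

After $m$ queries, the ambiguity sets and their largest diameter are

$$\mathcal U_m^i:=\{u\in\mathcal U_{cv}: Z_k^iF_k(u)\ge0,\ k=1,\dots,m\},\qquad D_m:=\max_i\max_{u,v\in\mathcal U_m^i}\|u-v\|_\infty .$$

These sets are compact by the Arzelà–Ascoli theorem. We consider three nested formats.

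- **Standard gambles (SG).** $Y$ is a sure outcome $y$, and $W$ pays $1$ with probability $p$ and $0$ otherwise. Then $F(u)=u(y)-p$, and we write the query as a point $(y,p)$. MUS and RUS use this format.
- **Relative splits (RS).** $Y$ is sure and $W$ has two arbitrary outcomes. This is the form (4) in [5], and it includes the queries of RRUS.
- **General lotteries (GL).** $W$ and $Y$ are unrestricted.

A scheme selects each query from the earlier answers and may randomize. For a format $Q$, define

$$M_Q(n,\varepsilon):=\inf_{\text{schemes using }Q}\ \sup_{\text{profiles}}\ \mathbb E\big[\min\{m:D_m\le\varepsilon\}\big].$$

Throughout, $\sigma:=\min\{1,L-1\}$, $0<\varepsilon\le\sigma/100$, and

$$K:=\Big\lfloor\frac{\sigma}{100\varepsilon}\Big\rfloor\ge1,\qquad J:=\Big\lceil\log_2\frac{4L}{\varepsilon}\Big\rceil\ge9 .$$

The letters $c$ and $C$ denote positive constants that depend at most on $L$ and may change from line to line.

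### 2.2 The optimal number of queries

**Theorem 1.** *Under Assumption 1, the following hold for all $n\ge1$ and $0<\varepsilon\le\sigma/100$.*

*(i) $c\,\Phi_{SG}\le M_{SG}(n,\varepsilon)\le C\,\Phi_{SG}$, where $\Phi_{SG}=\Phi_{SG}(n,\varepsilon):=\min\{n\varepsilon^{-1/2},n^{1/2}\varepsilon^{-1},\varepsilon^{-2}\}$.*

*(ii) $c\,\Phi_{RS}\le M_{RS}(n,\varepsilon)\le CJ^3\Phi_{RS}$, where $\Phi_{RS}:=\min\{(n/\varepsilon)^{1/2},\varepsilon^{-1}\}$.*

*(iii) $c\,\Phi_{GL}\le M_{GL}(n,\varepsilon)\le CJ^4\Phi_{GL}$, where $\Phi_{GL}:=\min\{\varepsilon^{-1/2}+n,\varepsilon^{-1}\}$.*

Since $K\ge\sigma/(200\varepsilon)$, the lower bounds follow from Theorem 2 below. The upper bounds are Theorems 3, 4 and 6.

**Example 1.** The table lists the three orders at four group sizes. Logarithmic factors are omitted in the last two rows.

| Format | $n=1$ | $n\approx\varepsilon^{-1/2}$ | $n\approx\varepsilon^{-1}$ | $n\ge\varepsilon^{-2}$ |
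|---|---|---|---|---|
| SG | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ |
| RS | $\varepsilon^{-1/2}$ | $\varepsilon^{-3/4}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| GL | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |

## 3 Lower bounds

### 3.1 Guidance on the constructions

A standard gamble tests one point of the plane. A kink of a utility function can therefore be certified only by a query close to it. We give the members piecewise linear utilities whose kinks have disjoint neighbourhoods. Sharper kinks have smaller neighbourhoods, but each member can have fewer of them. This trade-off produces the three terms of $\Phi_{SG}$.

For relative splits we use Pratt's observation [11] that uniformly greater risk aversion lowers the certainty equivalent of every lottery. If the members occupy disjoint bands of risk aversion, a comparison with a sure outcome is in doubt for at most one of them. We prove the version we need directly.

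### 3.2 Statement and proof

**Theorem 2.** *In each case below there is a profile for which every list of $m$ queries of the stated kind with $D_m\le\varepsilon$ satisfies the stated bound.*

*(i) For standard gambles, $m\ge\frac13\min\{n\sqrt K,\sqrt n\,K,K^2\}$.*

*(ii) For comparisons of a sure outcome with a lottery having any number of outcomes, $m\ge\frac12\min\{\sqrt{nK},K\}$.*

*(iii) For general lotteries, $m\ge\max\{\lfloor\sqrt K\rfloor,\min\{n,K\}\}$.*

*Proof.* Members not used in a construction receive arbitrary fixed utilities.

**Part (i).** Put $\eta:=2\varepsilon/\sigma$, so that $K\eta\le1/50$, and let

$$B:=\min\{n,K\},\qquad A:=\min\{\lfloor n/B\rfloor,K\},\qquad k:=\lfloor\sqrt{K/A}\rfloor,\qquad r:=4k\eta .$$

Divide $[1/4,3/4]$ into $kA$ equal intervals with midpoints $z_1,\dots,z_{kA}$. Since $16k^2A\eta\le16K\eta<1$, the intervals $I_j:=(z_j-r,z_j+r)$ are disjoint and lie in $[1/4,3/4]$.

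The function $G_z(y):=\min\{y,z\}-yz$ is concave, vanishes at $0$ and $1$, and has slopes in $[-1,1]$. Hence $y+\sigma\sum_z w_zG_z(y)$ belongs to $\mathcal U_{cv}$ whenever $w_z\ge0$ and $\sum_z w_z\le1$. For $1\le a\le A$ and $0\le b<B$, assign to one member the utility

$$u_{ab}(y):=y+\sigma\Big(\frac1{2k}\sum_{j\equiv a\ (\mathrm{mod}\ A)}G_{z_j}(y)+16b\eta\,G_{1/2}(y)\Big).$$

This uses $AB\le n$ members, and the weights sum to at most $\frac12+16K\eta<1$.

For each $j$ and $b$, take $a\equiv j \pmod A$ and define

$$T_{jb}:=\{(y,p):y\in I_j,\ u_{ab}(y)-2\varepsilon\le p\le u_{ab}(y)\}.$$

On $[1/4,3/4]$ we have $G_{1/2}\ge1/8$, so $u_{a,b+1}-u_{ab}\ge4\varepsilon$ there. The $kAB$ sets $T_{jb}$ are therefore pairwise disjoint.

In $u_{ab}$, replace $G_{z_j}$ by $\frac12(G_{z_j-r}+G_{z_j+r})$. The result is the function

$$v(y)=u_{ab}(y)-\frac{\sigma}{4k}\big(r-|y-z_j|\big)_+,$$

which lies in $\mathcal U_{cv}$ and satisfies $\|v-u_{ab}\|_\infty=2\varepsilon$. It gives the same answer as $u_{ab}$ to every standard gamble outside $T_{jb}$. Thus $D_m\le\varepsilon$ requires a query in every $T_{jb}$, and

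$$m\ge kAB\ge\tfrac12B\sqrt{KA}.$$

If $n\le K$, then $B=n$ and $A=1$, so $m\ge\frac12n\sqrt K$. If $n>K$, then $B=K$ and $A\ge\min\{n/(2K),K\}$, so $m\ge\frac13\min\{\sqrt nK,K^2\}$.

**Part (ii).** For an integer $1\le\nu\le\min\{n,K\}$, set

$$\gamma:=\frac{\sigma}{10\nu},\qquad k:=\lfloor\sqrt{K/\nu}\rfloor,\qquad u_\theta(y):=y+\theta y(1-y).$$

Member $i\le\nu$ receives $u_{\theta_i}$, where $\theta_i:=5\gamma i\le\sigma/2$. For $a\in[-1,1]^k$ define

$$\psi_a(y):=\frac{a_j\gamma}{2\pi^2k^2}\sin^2(\pi ky)\quad\text{for } y\in\Big[\frac{j-1}k,\frac jk\Big].$$

This function is continuously differentiable, with $|\psi_a'|\le\gamma$ everywhere and $|\psi_a''|\le\gamma$ on each piece. It follows that $u_{\theta_i}\pm\psi_a\in\mathcal U_{cv}$. Moreover,

$$\max_j|a_j|=1\quad\Longrightarrow\quad 2\|\psi_a\|_\infty=\frac{\gamma}{\pi^2k^2}\ge\frac{\sigma}{10\pi^2K}>\varepsilon. \tag{1}$$

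Consider a query comparing a sure outcome $y$ with $W$. Write

$$\alpha:=y-\mathbb EW,\quad \beta:=\tfrac12\mathbb E(W-y)^2,\quad S:=|\alpha|+\beta,\quad\kappa:=(1-2y)\alpha+2\beta .$$

If $S=0$, then $F\equiv0$ and the query can be discarded. Otherwise, Taylor's formula at $y$ gives

$$F(u_\theta)=\alpha+\theta\kappa,\qquad |F(\psi_a)|\le\gamma S .$$

Say that the query *concerns* member $i$ if $|F(u_{\theta_i})|\le\gamma S$. If it does not, all the functions $u_{\theta_i}+\psi_a$ give the same answer.

We claim that a query concerns at most one member. If it concerns member $i$, then $|\alpha|\le\gamma S+|\kappa|/2$. Since $2\beta\le|\kappa|+|\alpha|$,

$$S\le\tfrac32|\alpha|+\tfrac12|\kappa|\le\tfrac32\gamma S+\tfrac54|\kappa|.$$

As $\gamma\le1/10$, we obtain $0<S\le2|\kappa|$. If the query also concerned $i'\ne i$, we would have

$$5\gamma|\kappa|\le|F(u_{\theta_i})-F(u_{\theta_{i'}})|\le2\gamma S\le4\gamma|\kappa|,$$

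which is impossible.

Suppose that fewer than $k$ queries concern member $i$. The corresponding linear equations $F(\psi_a)=0$ then have a solution with $\max_j|a_j|=1$. Both functions $u_{\theta_i}\pm\psi_a$ lie in $\mathcal U_m^i$, and (1) gives $D_m>\varepsilon$. Hence $m\ge\nu k\ge\frac12\sqrt{\nu K}$. Take $\nu=\min\{n,K\}$.

**Part (iii).** First use the construction of Part (ii) with $\nu=1$. For any $m<k=\lfloor\sqrt K\rfloor$ queries, the equations $F(\psi_a)=0$ have a solution with $\max_j|a_j|=1$. By (1), $D_m>\varepsilon$.

Next take $\nu=\min\{n,K\}$. The intervals $\Theta_i:=[\theta_i-\gamma,\theta_i+\gamma]$ are disjoint, and $u_\theta\in\mathcal U_{cv}$ on each of them. For any query, the affine map $\theta\mapsto F(u_\theta)$ either vanishes identically or has at most one zero. If $m<\nu$, there is therefore a member $i$ for whom all $u_\theta$ with $\theta\in\Theta_i$ give the same answers. Then $D_m\ge\gamma/2\ge5\varepsilon$. We use whichever of the two profiles gives the larger bound. ∎

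**Remark 1.** Asking only for nominal utility functions does not avoid these bounds. Each construction, with bound $M$, yields $2^M$ profiles. They are obtained by modifying any subset of the kinks, by choosing $a\in\{\pm1\}^k$ for each member, or by choosing an endpoint of each $\Theta_i$. Any two of these profiles differ by more than $\varepsilon$ in some member. On the family, each query has at most two possible answer vectors. Hence, for a uniformly drawn profile, a scheme with $m$ queries estimates all utilities within $\varepsilon/2$ with probability at most $2^{m-M}$.

## 4 Maximum utility split for a group

Let $\underline f_i$ and $\bar f_i$ denote the pointwise minimum and maximum of member $i$'s current ambiguity set.

**Algorithm 1 (Group MUS).** Alternate the following two steps, beginning with the first. Update all ambiguity sets after each query.

1. *MUS step.* Choose $(i,y)$ maximizing $\bar f_i(y)-\underline f_i(y)$, breaking ties arbitrarily. Ask $(y,p)$ with $p=\frac12(\bar f_i(y)+\underline f_i(y))$.
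2. *Random step.* Ask a point $(y,p)$ drawn uniformly from $[0,1]^2$.

The analysis reduces the progress of each member to hitting a family of small boxes. Random steps hit the larger boxes of many members at once, and MUS steps deal with those that remain. The dyadic subdivision in the next lemma is in the spirit of [4, 12].

**Lemma 1.** *Let $\mathcal U\subseteq\mathcal U_{cv}$ be nonempty with diameter at most $t\in(0,1]$, and let $\ell$ be its pointwise infimum. Then $[0,1]$ can be tiled by finitely many closed dyadic intervals, called cells, with the following properties.*

*(i) At most $\min\{1/h,\,2112Lh/t\}$ cells have length $h$.*

*(ii) For a cell $I$, define the box*
$$R_I:=\{(y,p):y\in I,\ 3t/8\le p-\ell(y)\le5t/8\}.$$
*After either answer to a query in $R_I$, any two remaining functions of $\mathcal U$ differ by at most $3t/4$ on $I$.*

*Proof.* The function $\ell$ belongs to $\mathcal U_{cv}$. Extend every function in $\mathcal U_{cv}$ by $Ly$ for $y<0$ and by $1$ for $y>1$. The extensions are concave, and $0\le u-\ell\le t$ on $\mathbb R$ for all $u\in\mathcal U$.

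For a dyadic interval $I=[a,b]$ of length $h$, put

$$V(I):=\ell'_+(a-16h)-\ell'_+(b+16h)\in[0,L].$$

Call $I$ *good* if $hV(I)\le t/16$. All intervals with $h\le t/(16L)$ are good, so the maximal good dyadic intervals tile $[0,1]$. These are the cells.

**Part (i).** The values $V(I)$ over the intervals of length $h$ sum to at most $33L$. Hence at most $528Lh/t$ of these intervals are not good. The parent of a cell of length $h<1$ is not good, so there are at most $2\cdot528L(2h)/t$ such cells. The bound $1/h$ and the case $h=1$ are immediate.

**Part (ii).** For $u\in\mathcal U$ and $y\in I$, concavity gives

$$u'_+(y)\le\frac{u(y)-u(y-16h)}{16h}\le\ell'_+(a-16h)+\frac t{16h},$$

$$u'_+(y)\ge\frac{u(y+16h)-u(y)}{16h}\ge\ell'_+(b+16h)-\frac t{16h}.$$

Thus $|u'_+-\ell'_+|\le V(I)+t/(16h)\le t/(8h)$ on $I$, and $u-\ell$ varies by at most $t/8$ there. The answer $1$ to a query in $R_I$ forces $t/4\le u-\ell\le t$ on $I$. The answer $-1$ forces $0\le u-\ell\le3t/4$ on $I$. ∎

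**Theorem 3.** *For every profile, Algorithm 1 reaches $D_m\le\varepsilon$ after at most $C\,\Phi_{SG}(n,\varepsilon)$ queries in expectation.*

*Proof.* It suffices to count the MUS steps. For $t=(3/4)^j$ with $j\ge0$, let *phase $t$* consist of the steps that begin with the largest diameter in $(3t/4,t]$. Let $X$ be the number of MUS steps in this phase. Condition on the history up to the start of the phase, and apply Lemma 1 to every member's ambiguity set at that time.

**Step 1: counting boxes.** Consider a MUS query $(y,p)$ in the phase, chosen for member $i$. Let $\ell$ be that member's lower bound function at the start of the phase. The current range at $y$ lies in $[\ell(y),\ell(y)+t]$ and has length greater than $3t/4$. Therefore

$$3t/8\le p-\ell(y)\le5t/8,\qquad \ell(y)<1-3t/4. \tag{2}$$

So the query lies in a box of member $i$. By Lemma 1(ii), no earlier query of the phase lies in that box. Different MUS steps are thus assigned different boxes. Summing over dyadic $h$ gives

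$$X\le n\sum_h\min\{1/h,\,2112Lh/t\}\le Cn\,t^{-1/2}. \tag{3}$$

**Step 2: separation of queries.** Suppose that a MUS query $(y',p')$ of the phase follows a query $(y,p)$ with $|y-y'|\le t/(8L)$ and $|p-p'|\le t/8$. The member chosen for $(y',p')$ has already answered $(y,p)$. Hence either all of that member's remaining functions satisfy $u(y')\ge p'-t/4$, or all satisfy $u(y')\le p'+t/4$. But the range at $y'$ contains $p'\pm3t/8$, a contradiction.

Each rectangle with sides $t/(8L)$ and $t/8$ therefore contains at most one MUS query of the phase. This gives

$$X\le Ct^{-2}. \tag{4}$$

**Step 3: the random queries.** Let $P:=\lceil\sqrt n/t\rceil$, and consider the first $P$ random points drawn from the start of the phase onwards. At most $P$ MUS steps of the phase precede the last of these points. Every later MUS step of the phase is assigned a box that all $P$ points miss.

By (2), only cells containing a point with $\ell(y)<1-3t/4$ matter. Since $\ell$ is nondecreasing, this inequality holds throughout all such cells except the rightmost one of each member. Apart from these $n$ exceptions, the relevant boxes lie in the unit square.

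Such a box over a cell of length $h$ has area $th/4$, so it is missed with probability at most $e^{-Pth/4}$. For dyadic $h$ and $\lambda>0$ we have $\sum_hhe^{-\lambda h}\le2\int_0^\infty e^{-\lambda s}ds=2/\lambda$. Consequently,

$$\mathbb EX\le P+n+n\sum_h\frac{2112Lh}{t}e^{-Pth/4}\le P+n+\frac{Cn}{Pt^2}\le C\Big(\frac{\sqrt n}{t}+n\Big). \tag{5}$$

**Step 4: summation.** If $n\le t^{-2}$, then $n\le\sqrt n/t$. If $n>t^{-2}$, then $t^{-2}<\sqrt n/t$. Hence (3)–(5) give $\mathbb EX\le C\Phi_{SG}(n,t)$ in both cases. Only phases with $t>\varepsilon$ are needed, and for them $\Phi_{SG}(n,t)\le(\varepsilon/t)^{1/2}\Phi_{SG}(n,\varepsilon)$. Summing this geometric series completes the proof. ∎

## 5 Extensions to richer queries

A dyadic interval $I=[a,b]$ has *level* $l$ if its length is $h=2^{-l}$. Let $z$ be its midpoint, and put

$$\Delta_I(u):=u(z)-\tfrac12\big(u(a)+u(b)\big)=\tfrac h4(s_1-s_2),$$

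where $s_1\ge s_2$ are the chord slopes of $u$ on the two halves of $I$. Let $\mathcal A_Iu$ be the chord of $u$ over $I$. For $u\in\mathcal U_{cv}$ we have

$$0\le u-\mathcal A_Iu\le\min\{2\Delta_I(u),Lh\}\ \text{ on } I,\qquad \sum_{I\text{ of level }l}\Delta_I(u)\le\frac{Lh}4. \tag{6}$$

The bound $2\Delta_I(u)$ holds because a nonnegative concave function is at least half its maximum at the midpoint. The last inequality holds because successive chord slopes decrease within $[0,L]$.

### 5.1 Relative splits

**Theorem 4.** *A deterministic scheme using relative splits reaches $D_m\le\varepsilon$, for every profile, within $C\min\{J^3\sqrt{n/\varepsilon},\,J^2/\varepsilon\}$ queries. All its queries come from one fixed list of length at most $CJ^2/\varepsilon$.*

*Proof.* **Step 1: the scheme.** Let $\delta:=\varepsilon/(3J)$. For $I=[a,b]$ of level $l<J$, put $\tau:=\delta/(Lh)$. The list contains the standard gamble $(a,1-\delta)$. For each integer $q\ge1$ with $q\tau<1/2$, it also contains the query

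$$F_{I,q}(u):=\Delta_I(u)-q\tau\big(u(b)-u(a)\big).$$

This query compares $z$ with the lottery paying $b$ with probability $\frac12+q\tau$ and $a$ otherwise. The list has at most $\sum_{l<J}(2^l+L/(2\delta))\le CJ^2/\varepsilon$ entries. No query will be asked twice.

Call member $i$ *flat* on $I$ if $u_i^*(a)\ge1-\delta$. Otherwise $u_i^*(b)>u_i^*(a)$, and the member's answers to $F_{I,q}$ are monotone in $q$. Let $q_i(I)$ be the largest $q$ with answer $1$. Set $q_i(I)=0$ if there is no such $q$ or if the member is flat.

To *visit* $I$, ask $(a,1-\delta)$ and then find $q_i(I)$ by bisection for every member who is not flat. Members with equal indices follow the same search path. The visit therefore costs at most $CJ(1+N(I))$ queries, where $N(I)$ is the number of distinct positive indices.

The scheme starts by visiting $[0,1]$. It visits the two halves of a visited interval $I$ whenever $N(I)\ge1$ and their level is below $J$.

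**Step 2: accuracy.** Fix a member $i$. Starting from $[0,1]$, subdivide an interval exactly when its level is below $J$ and $q_i(I)\ge1$. Every interval of this tree with level below $J$ is visited.

Suppose that the member is not flat on such an interval, and let $q=q_i(I)$. Every $u$ in the final ambiguity set satisfies

$$q\tau\big(u(b)-u(a)\big)\le\Delta_I(u)\le(q+1)\tau\big(u(b)-u(a)\big).$$

These inequalities are recorded answers, with two exceptions. The first follows from concavity when $q=0$, and the second follows from monotonicity when $(q+1)\tau\ge1/2$. Hence

$$0\le u(z)-\big[(\tfrac12-q\tau)u(a)+(\tfrac12+q\tau)u(b)\big]\le\tau Lh=\delta .$$

The bracket is a convex combination. By induction, two functions in the ambiguity set differ by at most $l\delta$ at the endpoints of each level-$l$ interval of the tree.

On a leaf where the member is flat, both functions take values in $[1-\delta,1]$. On any other leaf, (6) shows that each exceeds its chord by at most $\max\{2\delta,L2^{-J}\}\le\varepsilon/4$. The diameter is therefore at most $J\delta+\varepsilon/4<\varepsilon$.

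**Step 3: cost.** Fix a level and a member. On an interval where the member is not flat, the chord slopes of $u_i^*$ satisfy

$$q_i(I)\,\tau\le\frac{s_1-s_2}{2(s_1+s_2)}\le\min\Big\{\frac12,\ \frac14\ln\frac{s_1}{s_2}\Big\}.$$

These intervals form an initial segment of the level. For all but the last, $u_i^*(b)<1-\delta$, so $s_2\ge(1-u_i^*(b))/(1-b)\ge\delta$. Since successive slopes decrease,

$$\tau\sum_Iq_i(I)\le\tfrac12+\tfrac14\ln(L/\delta)\le J .$$

Any $N$ distinct positive integers sum to at least $N^2/2$, so $N(I)^2\le2\sum_iq_i(I)$. The Cauchy–Schwarz inequality over the $1/h$ intervals of the level gives

$$\sum_IN(I)\le\Big(\frac{2nJ}{h\tau}\Big)^{1/2}=J\sqrt{6nL/\varepsilon}.$$

At most twice this many intervals are visited at the next level. Summing the visit costs over the $J$ levels gives $CJ^3\sqrt{n/\varepsilon}$. ∎

**Remark 2.** The results also quantify the value of adaptivity for a single DM. A fixed questionnaire that guarantees diameter $\varepsilon$ for every $u^*\in\mathcal U_{cv}$ works for groups of every size. By Theorem 2, it needs at least $K^2/3$ standard gambles, and at least $K$ queries in any format. A grid with spacings at most $\varepsilon/(4L)$ in $y$ and $\varepsilon/4$ in $p$ attains the first order. The list in Theorem 4 attains the second up to a factor $CJ^2$.

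### 5.2 General lotteries

General lotteries can test any inequality $\sum_jc_ju(y_j)\ge c_0$; a construction of this kind is also used in [13]. Indeed, let $\delta_y$ denote the unit mass at $y$. The signed measure

$$\sum_jc_j\delta_{y_j}-c_0\delta_1+\Big(c_0-\sum_jc_j\Big)\delta_0$$

has total mass zero, and its integral of $u\in\mathcal U_{cv}$ is $\sum_jc_ju(y_j)-c_0$. Take its normalized positive and negative parts as the laws of $Y$ and $W$. If the measure vanishes, take $Y=W$.

We first show that $n$ points of $\mathbb R^d$ can be located by a number of common cuts that is nearly linear in $d+n$. We use the $\epsilon$-net theorem of Haussler and Welzl [9] in the form of [10, Theorem 10.2.4]. It concerns a family of measurable sets of VC dimension at most $v$, with $v\ge2$, in a probability space. For $0<\lambda\le1/2$, it gives at most $Cv\lambda^{-1}\ln(1/\lambda)$ points that meet every set in the family of measure at least $\lambda$.

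**Lemma 2.** *For $d\ge1$ and $0<\theta\le1/2$, there are at most $Cd\theta^{-2}$ affine functions on $\mathbb R^d$ with the following property. Any two points of the Euclidean unit ball at distance at least $\theta$ receive strictly opposite signs from one of them.*

*Proof.* Give $\mathbb R^{d+1}$ the standard Gaussian measure. For $x,x'$ in the unit ball, consider the set

$$\{g:\langle g,(x,1)\rangle>0>\langle g,(x',1)\rangle\}.$$

These sets are intersections of two halfspaces, so the family has VC dimension $O(d)$. The measure of the set is $\phi/(2\pi)$, where $\phi$ is the angle between $(x,1)$ and $(x',1)$. The two vectors have length at most $\sqrt2$ and span a parallelogram of area at least $\|x-x'\|_2$. Thus $\phi\ge\sin\phi\ge\|x-x'\|_2/2$. Apply the $\epsilon$-net theorem with $\lambda=\theta/(4\pi)$. ∎

For one unknown vector, repeatedly recentering such cuts gives exponential convergence, as in Baraniuk et al. [2]. The next proposition adds an orthogonal decomposition that lets many vectors share the cuts.

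**Proposition 5.** *Let $x_1^*,\dots,x_n^*\in\mathbb R^d$ lie in a known ball of radius $r_0$. Suppose that a query is an affine function $\varphi$ and returns signs $Z^i\in\{\pm1\}$ with $Z^i\varphi(x_i^*)\ge0$. Let $H:=\lceil\log_2n\rceil+1$ and $0<r_1<r_0$. Then*

$$C(d+nH)H\,\lceil\log_2(r_0/r_1)\rceil$$

*adaptive queries confine, for every $i$, the points of the initial ball consistent with the $i$-th answers to a ball of radius $r_1$.*

*Proof.* Suppose that each consistent set lies in a ball of radius $r$ with known center $c_i$. We halve $r$ with $C(d+nH)H$ queries.

Split $\{1,\dots,n\}$ repeatedly into nearly equal halves, obtaining a binary tree with at most $H$ levels. For a node $S$, let

$$V_S:=\operatorname{span}\{c_i-c_j:i,j\in S\}.$$

For the root, put $E_S:=V_S^\perp$. For a node with parent $S'$, put $E_S:=V_{S'}\cap V_S^\perp$. Let $\Pi_S$ be the orthogonal projection onto $E_S$. These spaces have three properties.

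- (a) The point $c_S:=\Pi_Sc_i$ is the same for all $i\in S$, because $E_S\perp V_S$.
- (b) For each $i$, the spaces $E_S$ with $i\in S$ form an orthogonal decomposition of $\mathbb R^d$. This holds because the spaces $V_S$ decrease along the path to $\{i\}$ and end at $\{0\}$.
- (c) We have $\sum_S\dim E_S\le d+2nH$, because $\dim E_S\le|S'|$ for each of the two children of $S'$.

Apply Lemma 2 in each nonzero $E_S$ with $\theta=1/(2\sqrt H)$. For each resulting function $\varphi$, ask the query $x\mapsto\varphi((\Pi_Sx-c_S)/r)$. By (c), this takes at most $C(d+nH)H$ queries.

Let $x,x'$ be consistent with all answers of member $i$, and let $S$ contain $i$. By (a), their rescaled projections lie in the unit ball of $E_S$. No function used there gives them strictly opposite signs, so $\|\Pi_S(x-x')\|_2<\theta r$. By (b),

$$\|x-x'\|_2^2\le H\theta^2r^2=r^2/4 .$$

Any consistent point can now serve as the new center. ∎

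It remains to describe all members by about $\varepsilon^{-1/2}$ common linear functionals. For this we adapt the hashing and bit counters that Cormode and Muthukrishnan [7] use to find frequent items in a data stream. Concavity supplies the nonnegativity that makes the resulting bounds valid on the whole ambiguity set.

**Theorem 6.** *A randomized scheme using general lotteries reaches $D_m\le\varepsilon$, for every profile, after at most*

$$C\min\{J^4\varepsilon^{-1/2}+J^3n,\ J^2\varepsilon^{-1}\}$$

*queries in expectation.*

*Proof.* The second bound follows from Theorem 4, and it is the smaller one when $n>1/\varepsilon$. So assume $n\le1/\varepsilon$, and put $\delta:=\varepsilon/(2J)$.

It suffices to confine each $\Delta_I$ of level below $J$ to an interval of length $\delta$ on every ambiguity set. By induction on the level, two functions in such a set then differ by at most $J\delta$ at all multiples of $2^{-J}$. By (6), they differ by at most $J\delta+L2^{-J}<\varepsilon$ everywhere.

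**Step 1: the functionals.** At each level $l<J$ with $2^l\le J^2\varepsilon^{-1/2}$, include all the functionals $\Delta_I$. There are at most $2J^2\varepsilon^{-1/2}$ of these in total.

At each remaining level $l<J$, label the intervals by binary strings $I=(I_1,\dots,I_l)$. Assign them independently and uniformly to $w:=\lceil JLh/\delta\rceil$ buckets. For each bucket $B$, include

$$T_B:=\sum_{I\in B}\Delta_I,\qquad T_{B,j,e}:=\sum_{I\in B,\ I_j=e}\Delta_I\quad(1\le j\le l,\ e\in\{0,1\}).$$

Do this for $2J+1$ independent assignments. At these levels $h<\varepsilon^{1/2}/J^2$, so the total number $d$ of functionals satisfies

$$d\le2J^2\varepsilon^{-1/2}+(2J+1)^2\big(4L\varepsilon^{-1/2}+J\big)\le CJ^2\varepsilon^{-1/2}.$$

**Step 2: bounds valid for every utility function.** Fix one assignment and an interval $I$ in a bucket $B$. Put

$$O_I:=\sum_{j=1}^lT_{B,j,1-I_j}.$$

This sum does not count $I$, and it counts every other interval of $B$ between $1$ and $J$ times. All terms are nonnegative, so

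$$T_B(u)-O_I(u)\le\Delta_I(u)\le T_B(u)\qquad\text{for all }u\in\mathcal U_{cv}. \tag{7}$$

By (6), $\mathbb E\,O_I(u_i^*)\le JLh/(4w)\le\delta/4$. Markov's inequality gives $O_I(u_i^*)\le\delta/2$ with probability at least $1/2$.

There are at most $n2^J\le2^{2J}$ pairs $(i,I)$. By a union bound, with probability at least $1/2$, every pair at these levels satisfies $O_I(u_i^*)\le\delta/2$ in at least one of its $2J+1$ assignments. Call this event $\mathcal E$.

**Step 3: elicitation.** Let $x(u)\in[0,L]^d$ be the vector of all the functionals. Every affine inequality in $x(u)$ can be tested by a pair of lotteries. Apply Proposition 5 to the points $x(u_i^*)$ with

$$r_0=L\sqrt d,\qquad r_1=\omega/2,\qquad\omega:=\delta/(2J+4).$$

Both $H$ and $\log_2(r_0/r_1)$ are at most $CJ$. The number of queries is therefore at most

$$C(d+nJ)J^2\le C(J^4\varepsilon^{-1/2}+J^3n).$$

Afterwards, for every $u$ in member $i$'s ambiguity set, each coordinate of $x(u)$ is within $\omega$ of the same coordinate of $x(u_i^*)$. Each directly included $\Delta_I$ is thus confined to an interval of length $2\omega\le\delta$. On $\mathcal E$, inequality (7) confines every other $\Delta_I$ to an interval of length at most $\delta/2+(J+2)\omega=\delta$.

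Hence $D_m\le\varepsilon$ on $\mathcal E$. Repeating the procedure with fresh assignments until $D_m\le\varepsilon$ takes at most two repetitions in expectation. ∎

## 6 Concluding remarks

For a common questionnaire with error-free individual answers, MUS extends to heterogeneous groups, and Algorithm 1 is optimal up to a constant among all schemes using standard gambles. Any gain in order must therefore come from changing the lotteries. For $1/\varepsilon$ members, allowing the two outcomes to vary already reduces the number of queries from order $\varepsilon^{-3/2}$ to $\varepsilon^{-1}$, up to logarithms.

Three questions remain open. We have not determined the logarithmic factors in Theorem 1(ii)–(iii), or the sharp dependence on $L$. We do not know whether the random steps of Algorithm 1 can be dropped when $\varepsilon^{-1}\ll n\ll\varepsilon^{-2}$; by (3) and (4), they are unnecessary when $n\le\varepsilon^{-1}$ or $n\ge\varepsilon^{-2}$. Finally, the lotteries in Theorem 6 may have too many outcomes for human respondents, so it would be useful to know the optimal questionnaire length for a given bound on the number of outcomes.
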